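# The Turing Complexity of Selecting Contexts for Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain, Ott, Sharma and Stephan showed that the class $REC$ of all computable functions is robustly learnable when each target comes with a suitably selected context. They measured the difficulty of this selection by the oracle needed to turn a program for the target into a program for the context. The oracle $K'$ suffices for $REC$, and the $\{0,1\}$-valued functions need no oracle.

We determine exactly which oracles suffice. As in their definition, the program mappings may be partial and need not be extensional. For $REC$, an oracle $A$ suffices if and only if $K\le_T A$ or $K''\le_T A'$. For the functions that are $\{0,1\}$-valued outside a fixed finite nonempty set of arguments, $A$ suffices if and only if it is high. Both characterizations hold for **Ex**- and for **Bc**-learning. Thus selecting robust contexts for $REC$, with a program for the target in hand, demands strictly more of an oracle than learning $REC$ without any context.

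## 1 Introduction

A learning problem can become easier when the learner also sees a related problem, called its *context*. This effect is familiar from multitask learning [3], and Angluin, Gasarch and Smith [2] demonstrated it in inductive inference. In that setting, however, a context can simply spell out a program for the target. To exclude such direct coding one asks for *robust* learning in the sense of Fulk [9]: learning must remain possible after any general recursive operator has been applied to the data.

Case, Jain, Ott, Sharma and Stephan [4] proved that selected contexts make all computable functions learnable even under this requirement. Someone has to find these contexts. We determine how hard that task is.

### 1.1 The Cost of Selecting a Context

A *selector* receives a program for the target and returns a program for the context. It may use an oracle, but neither its output program nor the learner has access to that oracle. Without robustness, selection is trivial: the context $0^e10^\omega$ transmits the program $e$.

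Let $K$ be the halting problem. Section 5 of [4] establishes three facts about robust selection.

- $REC$ has a $K'$-computable selector.
- The class $REC_{0,1}$ of $\{0,1\}$-valued computable functions has a computable selector.
- Specially constructed classes require selectors of arbitrarily high complexity.

This leaves everything from no oracle to $K'$ possible for $REC$ itself. Later work studied stronger forms of robustness [5, 13], and Ott and Stephan [13] showed that selected contexts are much less useful in hyperrobust learning. We know of no earlier lower bound on selectors for $REC$.

### 1.2 Results and Methods

For a computable set $X\subseteq\omega$ let
$$REC[X]=\{f\in REC\mid f(x)\le 1\text{ for all }x\notin X\}.$$
So $REC[\emptyset]=REC_{0,1}$ and $REC[\omega]=REC$. Our main result, Theorem 5.1, supplies the last two rows of this table.

| $X$ | Oracles $A$ that compute a robust selector for $REC[X]$ |
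|---|---|
| empty | all $A$, by [4, Theorem 5.4] |
| finite and nonempty | exactly those with $K'\le_T A'$ (the *high* oracles) |
| infinite | exactly those with $K\le_T A$ or $K''\le_T A'$ |

A single unrestricted function value therefore destroys the computable selection of [4]. For $REC$, the bound $K'$ can be lowered to $K$, but there is no least sufficient degree. An oracle that does not compute $K$ must instead decide every $\Sigma^0_3$ question in the limit. By comparison, Adleman and Blum [1] showed that a learner with any high oracle identifies all of $REC$ without context.

We also show that two hypotheses in [4] are necessary. Computable selection for $REC_{0,1}$ fails if the operators need only be total on computable inputs. The negative result of [4] on continuous context mappings fails without closure under finite variants.

Our upper bounds refine the truncation method of [4, Theorems 4.4 and 5.4], which is related to the topological coding of Jain, Smith and Wiehagen [10]. The lower bounds must handle arbitrary contexts, including programs that watch the target and react to it. They use two earlier ideas. One is to erase a context by an operator, as in [4, Theorem 5.1]. The other, familiar from the Rice–Shapiro and Kreisel–Lacombe–Shoenfield theorems (see [12]), is to let a program imitate a function until a number enters $K$. The new steps are Lemma 4.4, which constrains every robust selector, and the reductions built on it.

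## 2 Preliminaries

Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial computable functions. We identify total functions with infinite strings and denote concatenation by juxtaposition. We write $\preceq$ for the prefix relation and $f[n]$ for $f(0)\ldots f(n-1)$. For a finite or infinite string $\sigma$, the inequality $\sigma\le b$ means that $\sigma(x)\le b(x)$ wherever $\sigma$ is defined.

A class $S\subseteq REC$ has a *dense c.e. subclass* if there is a uniformly computable sequence $d_0,d_1,\ldots$ in $S$ such that every finite prefix of a member of $S$ is a prefix of some $d_i$. The set $K_t$ is the part of $K$ enumerated in $t$ steps. We use Post's theorem and the limit lemma freely [12]. In particular, $K''$ is $\Sigma^0_3$-complete.

We apply operators only to total functions, so we may represent the recursive operators by a uniformly computable list $\Gamma_0,\Gamma_1,\ldots$ of $\preceq$-monotone maps on finite strings, with $\Gamma_k(f)=\bigcup_n\Gamma_k(f[n])$. An operator is *general recursive* if it maps every total function to a total function. It is *$REC$-total* if it maps every member of $REC$ to a total function.

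A machine **Ex**-learns $f$ if its outputs on $f[0],f[1],\ldots$ converge to a program for $f$. It **Bc**-learns $f$ if almost all these outputs are programs for $f$. A set $P\subseteq REC\times REC$ is in **ConEx** (respectively **ConBc**) if one machine learns $f$ in this sense from the inputs $(f[n],g[n])$, for every $(f,g)\in P$. Put $\Theta(P)=\{(\Theta(f),\Theta(g))\mid(f,g)\in P\}$.

**Definition 2.1** A *selector* for $S\subseteq REC$ is a partial function $h$ such that $\varphi_e\in S$ implies $h(e)\downarrow$ and $\varphi_{h(e)}\in S$. Let
$$P_h=\{(\varphi_e,\varphi_{h(e)})\mid\varphi_e\in S\}.$$
We call $h$ a *robust* **Ex**-*selector* if $\Theta(P_h)\in\mathbf{ConEx}$ for every general recursive $\Theta$. It is *strongly robust* if this holds for every $REC$-total $\Theta$. The **Bc** versions use **ConBc**.

Robust **Ex**-selectors are precisely the program mappings that witness $S\in\mathbf{RobSelEx}$ in [4, Definition 5.3]. "$A$ computes $h$" means that $h$ is partial $A$-computable. Nothing is required of $h(e)$ when $\varphi_e\notin S$, and different programs for one target may receive different contexts.

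**Fact 2.2 (see [4, 6])** *No machine* **Bc**-*learns all of $REC_{0,1}$.*

**Fact 2.3 (Freivalds and Wiehagen [8])** *There is a machine that* **Ex**-*learns every $f\in REC$ when it is also given any upper bound on the least program for $f$.*

**Fact 2.4 (Martin [11])** *Every high oracle computes a total function $D$ such that each $f\in REC$ satisfies $f(x)\le D(x)$ for almost all $x$.*

The next lemma moves selectors between classes. It holds for both **Ex** and **Bc**.

**Lemma 2.5** *Let $\Lambda$ and $\Pi$ be general recursive operators with $\Lambda(R)\subseteq S$, $\Pi(S)\subseteq R$ and $\Pi(\Lambda(f))=f$ for all $f\in R$. If $A$ computes a robust selector $h$ for $S$, then $A$ computes a robust selector for $R$. If $h$ is strongly robust, it is enough that $\Pi$ be $REC$-total.*

*Proof.* Choose computable $\lambda,\pi$ with $\varphi_{\lambda(e)}=\Lambda(\varphi_e)$ and $\varphi_{\pi(e)}=\Pi(\varphi_e)$ for total $\varphi_e$. Then $h'=\pi\circ h\circ\lambda$ is a selector for $R$, and $P_{h'}\subseteq\Pi(P_h)$. For general recursive $\Theta$ we obtain $\Theta(P_{h'})\subseteq(\Theta\circ\Pi)(P_h)$. The operator $\Theta\circ\Pi$ is general recursive in the first case and $REC$-total in the second, so this set is learnable. □

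## 3 Selecting Contexts By Truncation

In [4], a context helps because the first difference between the transformed target and the transformed context bounds a program for the target. We need this principle with a bound that is only computable in the limit.

**Lemma 3.1** *Let $d_0,d_1,\ldots$ be uniformly computable total functions, let $\Theta$ be $REC$-total, and let $\beta$ be total and $K$-computable. Consider all pairs $(\Theta(\varphi_e),\Theta(d_i))$ such that $\varphi_e$ is total and*
$$(\forall x)\,[\Theta(\varphi_e)(x)\ne\Theta(d_i)(x)\implies e\le\beta(x)].$$
*This set of pairs is in* **ConEx**.

*Proof.* Choose a computable $\theta$ with $\varphi_{\theta(e)}=\Theta(\varphi_e)$ for total $\varphi_e$, and a computable approximation $\beta_s$ to $\beta$. The learner treats two input strings of length $s$ as follows.

If they are equal, it outputs a fixed program for $\Theta(d_i)$, where $i\le s$ is least such that $\Theta(d_i)$ extends them. If there is no such $i$, it outputs $0$. This succeeds whenever the two input functions are equal.

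If they first differ at $x$, it runs the machine of Fact 2.3 on the first string with the bound $\max\{\theta(a)\mid a\le\beta_s(x)\}$. This bound converges to a number that is at least $\theta(e)$, so the learner succeeds again. □

**Theorem 3.2** *Let $S\subseteq REC$ have a dense c.e. subclass.*

*(a) If $\{f(x)\mid f\in S\}$ is finite for every $x$, then $S$ has a partial computable robust* **Ex**-*selector.*

*(b) Suppose that $b_0,b_1,\ldots$ are uniformly computable total functions and that every $f\in S$ satisfies $f\le b_r$ for some $r$. Then every high oracle computes a robust* **Ex**-*selector for $S$.*

*(c) If $K\le_T A$ or $K''\le_T A'$, then $A$ computes a strongly robust* **Ex**-*selector for $S$.*

*Proof.* Let $d_0,d_1,\ldots$ list the dense subclass. In each case we use the oracle to compute a length $n(e)$, defined whenever $\varphi_e\in S$. The selector outputs a program for the first $d_i$ that extends $\varphi_e[n(e)]$. The images of target and context under $\Theta$ then both extend $\Theta(\varphi_e[n(e)])$. By Lemma 3.1 it suffices to find, for each admissible $\Theta$, a total $K$-computable $\beta$ such that
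$$\varphi_e\in S\ \wedge\ e>\beta(x)\implies|\Theta(\varphi_e[n(e)])|>x.\tag{1}$$

(a) The function $b(x)=\max_i d_i(x)$ is total and $K$-computable. By density it bounds every member of $S$. Put $n(e)=e$.

For general recursive $\Theta$, the strings $\sigma\le b$ with $|\Theta(\sigma)|\le x$ form a finitely branching tree with no infinite path. By König's lemma this tree is finite. Let $\beta(x)$ be the least length at which it has no node. Then $\beta$ is $K$-computable and satisfies (1).

In the remaining cases we find an $e_0$, depending on $\Theta$, such that
$$\varphi_e\in S\ \wedge\ e\ge e_0\implies|\Theta(\varphi_e[n(e)])|\ge e.\tag{2}$$
Then (1) holds with $\beta(x)=x+e_0$.

(b) Take $D$ from Fact 2.4. Let $n(e)$ be the least $\ell$ such that, for some $r\le\ell$,
$$\varphi_e[\ell]\le b_r\quad\text{and}\quad \ell\ge D(\langle e,r\rangle).$$
Such an $\ell$ exists if $\varphi_e\in S$.

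For general recursive $\Theta$, let $\mu(e,r)$ be the least length at which all strings $\sigma\le b_r$ satisfy $|\Theta(\sigma)|\ge e$. By König's lemma $\mu$ is total, and it is computable. Hence $D(\langle e,r\rangle)\ge\mu(e,r)$ for all but finitely many pairs $(e,r)$. This gives (2).

(c) Suppose first that $K\le_T A$. For each $k\le e$, ask $K$ whether there is an $\ell$ such that $\varphi_e[\ell]$ is defined and $|\Gamma_k(\varphi_e[\ell])|\ge e$. Find the least witness for each positive answer. Let $n(e)$ be the largest of these witnesses, or $0$ if there are none. For $REC$-total $\Theta=\Gamma_k$, condition (2) holds with $e_0=k$.

Now suppose that $K''\le_T A'$. The set
$$G=\{k\mid(\forall j)[\varphi_j\text{ total}\implies\Gamma_k(\varphi_j)\text{ total}]\}$$
is $\Pi^0_3$. So $G\le_T A'$, and $G$ has an $A$-computable approximation $G_0,G_1,\ldots$. Let $n(e)$ be the least $\ell\ge e$ such that
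$$(\forall k\le e)\,[k\notin G_\ell\ \vee\ |\Gamma_k(\varphi_e[\ell])|\ge e].$$
If $\varphi_e$ is total, every large enough $\ell$ qualifies: the first alternative eventually holds for $k\notin G$, and the second for $k\in G$. Given $\Theta=\Gamma_k$ with $k\in G$, choose $e_0\ge k$ such that $k\in G_\ell$ for all $\ell\ge e_0$. Since $n(e)\ge e$, condition (2) follows. □

## 4 Lower Bounds For Arbitrary Selectors

We now show that the oracles in parts (b) and (c) cannot be weakened in general, whatever contexts are used.

**Theorem 4.1** *If $A$ computes a robust* **Bc**-*selector for $REC$, then $K\le_T A$ or $K''\le_T A'$.*

**Theorem 4.2** *If $A$ computes a robust* **Bc**-*selector for $REC[\{0\}]$, then $A$ is high.*

Both proofs rest on two lemmas, in which $h$ is a robust **Bc**-selector for an arbitrary class.

**Lemma 4.3** *For every general recursive $\Theta$ there are $u,w\in REC_{0,1}$ such that $(u,u)\notin\Theta(P_h)$ and $(w,0^\omega)\notin\Theta(P_h)$.*

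*Proof.* Let $M$ learn $\Theta(P_h)$. By Fact 2.2, the machine $\sigma\mapsto M(\sigma,\sigma)$ fails to **Bc**-learn some $u\in REC_{0,1}$. Likewise $\sigma\mapsto M(\sigma,0^{|\sigma|})$ fails on some $w\in REC_{0,1}$. □

We divide a function $f$ into its *label* $f(0)$ and three *tracks*
$$f^{(r)}(y)=f(3y+r),\qquad r=1,2,3.$$
The tracks of a finite string are the finite strings given by the same formula. Write $\langle c;u,v,p\rangle$ for the function with label $c$ and tracks $u,v,p$.

The next lemma provides targets whose contexts must keep the label but change the first track. It is essential that the first track does not depend on the label and that the third track remains free.

**Lemma 4.4** *There are $u,v_0,v_1,\ldots\in REC_{0,1}$ such that, for all $c$, $p$ and $g$,*
$$(\langle c;u,v_c,p\rangle,\,g)\in P_h\implies g(0)=c\ \text{ and }\ g^{(1)}\ne u.$$

*Proof.* Apply Lemma 4.3 to the operator $f\mapsto f^{(1)}$. This gives a $u$ such that no $(f,g)\in P_h$ has $f^{(1)}=g^{(1)}=u$.

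For each $c$, apply Lemma 4.3 to
$$\Psi_c(f)=\begin{cases}f^{(2)}&\text{if }f(0)=c,\\0^\omega&\text{otherwise,}\end{cases}$$
and choose $v_c$ with $(v_c,0^\omega)\notin\Psi_c(P_h)$. A context for $\langle c;u,v_c,p\rangle$ with a label other than $c$ would produce this excluded pair. □

The sequence $v_0,v_1,\ldots$ need not be uniformly computable. The algorithms below use only a fixed program for $u$.

*Proof of Theorem 4.1.* Let $h$ be an $A$-computable robust **Bc**-selector for $REC$, and assume $K\not\le_T A$. Take $u,v_0,v_1,\ldots$ from Lemma 4.4. We will define the complement of $K''$ by a $\Sigma^0_2(A)$ formula.

*The trees.* Choose a computable predicate $Q$ such that
$$x\in K''\iff(\exists a)(\forall b)(\exists c)\,Q(x,a,b,c).$$
Let $T_x$ consist of the empty string and all strings $a\,c_0\ldots c_{n-1}$, $n\ge0$, with $Q(x,a,b,c_b)$ for every $b<n$. If $x\notin K''$, then $T_x$ has no infinite path. If $x\in K''$, it has a computable infinite path, obtained by fixing a suitable $a$ and searching for each $c_b$. Put
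$$V_x=\{\sigma\mid\sigma^{(1)}\preceq u\text{ and }\sigma^{(3)}\in T_x\}.$$
These trees are uniformly computable and contain all strings of length at most $1$. An *exit* of $V_x$ is a string outside $V_x$ whose proper prefixes all lie in $V_x$. A total function extends at most one exit. It extends exactly one unless it is a path of $V_x$.

*The targets.* Given $x,m,i,j$, we define a program $e=e(x,m,i,j)$. Let $\sigma_s$ be the longest string in $V_x$ of the form
$$i\,\varphi_j(0)\ldots\varphi_j(r-1),$$
where $0\le r\le s$ and each displayed computation halts within $s$ steps. Then $\sigma_s\preceq\sigma_{s+1}$.

- If $i\notin K$, let $\varphi_e=\bigcup_s\sigma_s$.
- If $i\in K$, let $t$ be least with $i\in K_t$. Since $u$ is $\{0,1\}$-valued, $\sigma_t2^\omega$ extends an exit $\rho$ of $V_x$. Since $\sigma_t\in V_x$, we have $\sigma_t\preceq\rho$. Let $\varphi_e=\rho\,t\,\varphi_m(0)\varphi_m(1)\ldots$.

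The program enumerates $\sigma_0,\sigma_1,\ldots$ and switches to the second clause if $i$ enters $K$. By the $s$-$m$-$n$ theorem, $e(x,m,i,j)$ is a total computable function of its arguments.

*The test.* Let $E(x,m,i)$ say that there are numbers $j,t'$ and an exit $\rho'$ of $V_x$ such that, for $e=e(x,m,i,j)$,
$$h(e)\downarrow,\qquad\rho'\,t'\preceq\varphi_{h(e)},\qquad\rho'(0)=i,\qquad i\notin K_{t'}.$$
The second condition includes convergence of $\varphi_{h(e)}$ on the arguments concerned. Thus the context keeps the label $i$, leaves the tree, and then fails to present a stage by which $i$ has entered $K$. The predicate $E$ is $A$-c.e.

**Claim 1.** *If $x\notin K''$, there is an $m$ such that $E(x,m,i)$ fails for every $i\in K$.*

Here $V_x$ has no infinite path. So every total function $f$ can be written uniquely, and effectively, as $\rho\,t\,\tilde f$, with $\rho$ an exit of $V_x$ and $t$ a number. Therefore
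$$\Theta(f)=\begin{cases}\tilde f&\text{if }f(0)\in K_t,\\0^\omega&\text{otherwise}\end{cases}$$
is general recursive. By Lemma 4.3 there is a $w=\varphi_m\in REC_{0,1}$ with $(w,0^\omega)\notin\Theta(P_h)$.

Suppose that $i\in K$ and that $j,t',\rho'$ witness $E(x,m,i)$. Put $e=e(x,m,i,j)$. The target $\varphi_e=\rho\,t\,w$ is total and has label $i\in K_t$, so $\Theta(\varphi_e)=w$. Its context begins with $\rho'\,t'$ and has label $i\notin K_{t'}$, so $\Theta(\varphi_{h(e)})=0^\omega$. This contradicts the choice of $w$.

**Claim 2.** *If $x\in K''$, then for every $m$ there is an $i\in K$ such that $E(x,m,i)$ holds.*

Fix $m$ and a computable path $p$ of $T_x$. First consider any $i\notin K$. The function $f=\langle i;u,v_i,p\rangle$ is a computable path of $V_x$. Let $j$ be a program for $y\mapsto f(y+1)$. Then $e=e(x,m,i,j)$ is a program for $f$.

By Lemma 4.4, the context $g=\varphi_{h(e)}$ satisfies $g(0)=i$ and $g^{(1)}\ne u$. So $g$ extends an exit $\rho'$ of $V_x$. The next value $t'$ of $g$ satisfies $i\notin K_{t'}$, because $i\notin K$. Hence $E(x,m,i)$ holds.

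The $A$-c.e. set $\{i\mid E(x,m,i)\}$ thus contains the complement of $K$. It cannot equal that complement, since $K\not\le_T A$. So it contains an element of $K$, which proves Claim 2.

Together the claims give
$$x\notin K''\iff(\exists m)(\forall i)\,[i\notin K\ \vee\ \neg E(x,m,i)].$$
The right side is $\Sigma^0_2(A)$. Hence every $\Pi^0_3$ set is $A'$-c.e. This applies to $K'$ and to its complement, so $K'\le_T A'$. Then $K''$, which is $K'$-c.e., is also $A'$-c.e. Its complement is $A'$-c.e. as well, and therefore $K''\le_T A'$. □

With only one unrestricted argument, the third track cannot carry the paths of $T_x$. We use running times instead.

*Proof of Theorem 4.2.* Let $h$ be an $A$-computable robust **Bc**-selector for $REC[\{0\}]$, and take $u,v_0,v_1,\ldots$ from Lemma 4.4.

Given $k,m,c,j$, define a program $e=e(k,m,c,j)$ as follows. Let $\sigma_s$ be the longest string of the form $c\,\varphi_j(0)\ldots\varphi_j(r-1)$ such that $0\le r\le s$, each displayed computation halts within $s$ steps with a value in $\{0,1\}$, and the first track is a prefix of $u$.

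- If $\varphi_k(c)\uparrow$, let $\varphi_e=\bigcup_s\sigma_s$.
- If $\varphi_k(c)$ halts in exactly $t$ steps, extend $\sigma_t$ to a string $\rho$ of length $3t+1$ by continuing $u$ on the first track and writing zeros on the others. Let $\varphi_e=\rho\,\varphi_m(0)\varphi_m(1)\ldots$.

The extension is possible because $|\sigma_t|\le t+1$, and it satisfies $\rho^{(1)}=u[t]$. As before, $e(k,m,c,j)$ is total and computable.

Say that $(k,m,c)$ is *detected by stage $s$* if there are $j,y<s$ such that, for $e=e(k,m,c,j)$, the $A$-computation of $h(e)$ halts within $s$ steps and
$$\varphi_{h(e)}(0)\downarrow=c,\qquad\varphi_{h(e)}(3y+1)\downarrow\ne u(y),$$
each within $s$ steps. This relation is $A$-decidable and monotone in $s$.

If $\varphi_k(c)\uparrow$, some $j$ makes $\varphi_e=\langle c;u,v_c,0^\omega\rangle$, which belongs to $REC[\{0\}]$. By Lemma 4.4, $(k,m,c)$ is then eventually detected. So the following function is total and $A$-computable: $D(c)$ is the least $s$ such that, for all $k,m\le c$, either $\varphi_k(c)$ halts within $s$ steps or $(k,m,c)$ is detected by stage $s$.

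Let $\varphi_k$ be total, with running time $t(c)$ on input $c$. We claim that $t(c)\le D(c)$ for almost all $c$. Writing $t=t(f(0))$, define the general recursive operator
$$\Theta(f)=\begin{cases}f(3t+1)f(3t+2)\ldots&\text{if }f^{(1)}[t]=u[t],\\0^\omega&\text{otherwise.}\end{cases}$$
By Lemma 4.3 choose $w=\varphi_m\in REC_{0,1}$ with $(w,0^\omega)\notin\Theta(P_h)$.

Suppose that $c\ge\max(k,m)$ and $t(c)>D(c)$. Then $(k,m,c)$ is detected by stage $D(c)$, with witnesses $j$ and $y<t(c)$. The corresponding target $\rho\,w$ lies in $REC[\{0\}]$ and has image $w$. Its context has label $c$, and its first track differs from $u$ at $y$, so its image is $0^\omega$. This contradicts the choice of $w$ and proves the claim.

Consequently,
$$\varphi_k\text{ is total}\iff(\exists N)(\forall c)\,[\varphi_k(c)\text{ halts within }N+D(c)\text{ steps}].$$
Totality is thus $\Sigma^0_2(A)$. It is also $\Pi^0_2$-complete, so $K'\le_T A'$. □

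These proofs use the learners only through Lemma 4.3. The lower bounds therefore persist if the learners receive any fixed oracle relative to which $REC_{0,1}$ remains unlearnable under the criterion in use.

## 5 Measuring The Exact Cost

In the next four results, "selector" may be read throughout as **Ex**-selector or throughout as **Bc**-selector.

**Theorem 5.1** *Let $X\subseteq\omega$ be computable and nonempty.*

*(a) If $X$ is finite, then $A$ computes a robust selector for $REC[X]$ if and only if $A$ is high.*

*(b) If $X$ is infinite, then $A$ computes a robust selector for $REC[X]$ if and only if $K\le_T A$ or $K''\le_T A'$. In particular, this holds for $REC$.*

*Proof.* The eventually zero members of $REC[X]$ form a dense c.e. subclass. If $X$ is finite, every member is bounded by a constant function. Sufficiency thus follows from Theorem 3.2(b) and (c).

For necessity in (a), fix $z\in X$ and put
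$$\Lambda(f)=0^zf,\qquad\Pi(g)(0)=g(z),\qquad\Pi(g)(y)=\min(1,g(z+y))\quad(y>0).\tag{3}$$
Apply Lemma 2.5 with $R=REC[\{0\}]$, followed by Theorem 4.2.

For necessity in (b), write $X=\{x_0<x_1<\cdots\}$. Let $\Lambda(f)$ take the value $f(n)$ at $x_n$ and $0$ outside $X$, and let $\Pi(g)(n)=g(x_n)$. Apply Lemma 2.5 with $R=REC$, followed by Theorem 4.1. □

**Corollary 5.2** *Every oracle that computes a robust selector for $REC$ is high, but some high oracles compute none. An oracle $A\le_T K$ computes one only if $A\equiv_T K$. Nevertheless, no noncomputable set is computable from all oracles that compute one.*

*Proof.* Both alternatives in Theorem 5.1(b) imply highness. If $A\le_T K$, then $A'\le_T K'$, which excludes the second alternative. An incomplete high c.e. set, which exists by Sacks [14], is therefore insufficient.

Cooper [7] proved that every degree at or above that of $K$ is the jump of a minimal degree. Take minimal degrees whose jumps are the degrees of $K''$ and $K'''$. They are distinct, both suffice, and only computable sets lie below both. □

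For classes given by an effective list of growth bounds, there are just two possibilities.

**Corollary 5.3** *Let $b_0,b_1,\ldots$ be uniformly computable total functions with positive values, and let $S=\{f\in REC\mid(\exists r)\,f\le b_r\}$. If $\sup_r b_r(x)$ is finite for every $x$, then $S$ has a partial computable robust selector. Otherwise exactly the high oracles compute one.*

*Proof.* The functions $\sigma0^\omega$ with $\sigma\le b_r$ for some $r$ form a dense c.e. subclass. So Theorem 3.2(a) and (b) give the upper bounds. If $\sup_r b_r(z)=\infty$, then the operator $\Lambda$ in (3) maps $REC[\{0\}]$ into $S$. Lemma 2.5 and Theorem 4.2 give the lower bound. □

For example, highness is the exact requirement for the computable functions with a constant bound, with a polynomial bound, or with a primitive recursive bound.

The computable selector for $REC_{0,1}$ relies on compactness, and hence on the operators being total on noncomputable inputs. Such inputs never occur during learning. Yet without this assumption, $REC_{0,1}$ becomes as hard as $REC$.

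**Corollary 5.4** *An oracle $A$ computes a strongly robust selector for $REC_{0,1}$ if and only if $K\le_T A$ or $K''\le_T A'$.*

*Proof.* Sufficiency is Theorem 3.2(c). For necessity, take Kleene's infinite computable binary tree with no computable infinite path (see [12]). The minimal binary strings outside it are nonempty and pairwise incomparable. There are infinitely many, since otherwise all binary extensions of a long enough node would stay in the tree. List them effectively, without repetition, as $\rho_0,\rho_1,\ldots$.

Put $\Lambda(f)=\rho_{f(0)}\rho_{f(1)}\ldots$. Let $\Pi(g)$ parse the function $y\mapsto\min(1,g(y))$ into these strings and output their indices. Every tail of a computable binary function leaves the tree, so $\Pi$ is $REC$-total. Also $\Pi(\Lambda(f))=f$. By Lemma 2.5, $A$ computes a robust selector for $REC$, and Theorem 4.1 applies. □

Finally, [4] also considers contexts obtained from the values of the target by a continuous, possibly noncomputable, operator. By [4, Theorem 5.1], such contexts cannot make an unlearnable class robustly learnable if the class is closed under finite variants. The discussion after that theorem omits the closure hypothesis. Truncation shows that it is needed.

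**Proposition 5.5** *There are a class $S\subseteq REC_{0,1}$ that is not* **Bc**-*learnable and a continuous map $C:\omega^\omega\to\omega^\omega$ with $C(S)\subseteq S$, such that $\Theta(\{(f,C(f))\mid f\in S\})\in\mathbf{ConEx}$ for every general recursive $\Theta$.*

*Proof.* List all learners as $M_0,M_1,\ldots$. By Fact 2.2 there is a $g_n\in REC_{0,1}$ extending $0^n1$ that $M_n$ does not **Bc**-learn. Choose $\ell_n$ greater than $n$ and greater than some program for $g_n$.

Put $C(0^\omega)=0^\omega$. If the first nonzero value of $f$ occurs at $n$, put $C(f)=f[\ell_n]0^\omega$. The value $C(f)(x)$ depends only on $f[x+1]$, so $C$ is continuous. Moreover $C\circ C=C$. Hence $S=\{g_n,C(g_n)\mid n\in\omega\}$ is closed under $C$, and no $M_n$ learns it.

Given $\Theta$, define $\beta$ as in the proof of Theorem 3.2(a), with the constant bound $b=1$. If $\Theta(g_n)$ and $\Theta(C(g_n))$ differ at $x$, then $\ell_n<\beta(x)$. For the remaining members of $S$, target and context coincide. Apply Lemma 3.1 with $d_0,d_1,\ldots$ listing the eventually zero functions. □

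## 6 Conclusion

Robust learning from selected context places a substantial burden on whoever selects the context. For the classes $REC[X]$ with computable $X$, that burden depends only on whether there are no, finitely many, or infinitely many unrestricted arguments. In each case truncating the target is optimal: neither more elaborate contexts nor the passage from **Ex** to **Bc** permits a weaker oracle.

Our characterizations concern the program mappings of [4, Definition 5.3]. They do not settle which oracles suffice if the mapping must be total, or if it must assign the same context to all programs for a target. The lower bounds apply to both restricted notions, and it would be interesting to know their exact costs.
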